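# THE BOUNDED LIPSCHITZ DISTANCE BEYOND THE DONSKER CONDITION

Claude

*Autonomous unpublished manuscript*

For every law $P$ on $\mathbf R$, the bounded Lipschitz distance from $P$ to its empirical measure, centered at its mean and multiplied by $n^{1/2}$, is shown to converge in law. The exact asymptotics of the mean are found for densities with monotone tails that violate the Giné–Zinn condition. The boundary case is governed by the norm of white noise per unit length, which is shown to be $2\Gamma(3/4)/\Gamma(1/4)$.

*MSC 2020 subject classifications.* Primary 60F05; secondary 60F17, 60G15, 49Q22.

*Key words and phrases.* Empirical measure, bounded Lipschitz distance, heavy tails, white noise, truncated variation.

## 1. Introduction and results

Let $BL_1$ be the set of functions $f:\mathbf R\to[-1,1]$ with Lipschitz constant $\|f\|_L\le1$. Let $P_n$ be the empirical measure of $n$ independent observations with law $P$, and put
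$$D_n=n^{1/2}\sup_{f\in BL_1}\Big|\int f\,d(P_n-P)\Big|.$$
Giné and Zinn [6] proved that $BL_1$ is a $P$-Donsker class exactly when
$$\sum_{j\in\mathbf Z}P((j-1,j])^{1/2}<\infty. \tag{1}$$
In that case $D_n$ converges in law to $\|G_P\|$, the supremum over $BL_1$ of the $P$-Brownian bridge. Otherwise $D_n$ is not stochastically bounded. Answering a question of Stute [12], they deduced that for tail densities $cx^{-\alpha}$ boundedness fails precisely when $\alpha\le2$.

We ask what $D_n$ does when (1) fails, for instance for a Cauchy sample. The first part of the answer is that only its mean diverges.

**THEOREM 1.** *For every Borel probability measure $P$ on $\mathbf R$, $D_n-ED_n$ converges in law, with its second moment, to a random variable $\Xi_P$. This variable is bounded below if and only if (1) holds, and then $\Xi_P=\|G_P\|-E\|G_P\|$.*

The main problem is to find the mean. For $t>0$ let
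$$q(t)=e^{-t}\,\frac{t^{\lfloor t\rfloor}}{\lfloor t\rfloor!},\qquad \rho(t)=\frac{t-\lfloor t\rfloor}{t}\,q(t).$$
Let $T$ be the integral operator on $L_2(0,2\lambda)$ with kernel
$$T(z,w)=\frac12\sum_{\substack{j\in\mathbf N\\|z-w|<j<z+w}}\rho\Big(\frac{j+z-w}2\Big)\,\rho\Big(\frac{j-z+w}2\Big).$$
We shall see that $\|T\|<1$. Define $\kappa(0)=0$ and
$$\kappa(\lambda)=\big\langle q,(\mathrm{Id}-T)^{-1}q\big\rangle_{L_2(0,2\lambda)},\qquad \gamma=\frac{2\,\Gamma(3/4)}{\Gamma(1/4)}=0.6759\ldots. \tag{2}$$

**THEOREM 2.** (a) *The function $\kappa$ is nondecreasing, equals $(1-e^{-4\lambda})/2$ for $\lambda\le1/4$, and satisfies $\kappa(\lambda)=\gamma\lambda^{1/2}+O(\log\lambda)$ as $\lambda\to\infty$.*

*Suppose now that, for some $r_0>0$, $P$ has on $\{|x|>r_0\}$ a density $p$ which is monotone on each of the two half-lines. Put*
$$b_n=n^{-1/2}\int_{|x|>r_0}\kappa(np(x))\,dx.$$

(b) *If (1) fails, then $b_n\to\infty$ and $D_n/b_n\to1$ in $L_2$.*

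(c) *If $\int_{|x|>r_0}(p(x)/|x|)^{1/2}dx<\infty$, then $D_n-b_n$ converges in law to a translate of $\Xi_P$.*

The hypothesis in (c) holds if $p(x)=O(|x|^{-1-\delta})$ for some $\delta>0$, so it covers Stute's example.

**COROLLARY.** *For the standard Cauchy law,*
$$D_n-\frac{2\,\Gamma(3/4)}{\sqrt\pi\,\Gamma(1/4)}\,\log n$$
*has a nondegenerate limit in law. If $P$ has support bounded below and density $cx^{-\alpha}$ for large $x$, with $c>0$, the same is true of $D_n-\frac12\gamma c^{1/2}\log n$ when $\alpha=2$, and of*
$$D_n-n^{1/\alpha-1/2}\,\frac{c^{1/\alpha}}{\alpha}\int_0^\infty\kappa(\lambda)\lambda^{-1-1/\alpha}\,d\lambda$$
*when $1<\alpha<2$.*

The constant $\gamma$ also appears under (1). There it gives the exact modulus of continuity of the limit process with respect to the uniform norm, with no regularity assumption on $P$.

**THEOREM 3.** *Let $P$ satisfy (1), and let $p$ be the density of its absolutely continuous part. Then, almost surely,*
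$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-1/2}\sup_{f\in BL_1,\ \|f\|_\infty\le\varepsilon}|G_P(f)|=\gamma\int p(x)^{1/2}dx.$$

Theorem 1 needs only a localization argument. For the other results the estimates of [6], which lose constant factors, are not enough. We proceed in three steps:

1. the norm is expressed as the area of part of the region under a graph (Proposition 1);
2. for stationary noise, the mean of that area is reduced to an exit problem (Lemma 2);
3. the exit problem is solved, which gives $\kappa$ and $\gamma$ (Propositions 2 and 3).

Step 1 combines known ideas. These are the link between the flat norm and $L_1$ total variation minimization [10], the decomposition of the latter over level sets [2], and Łochowski's indicatrix theorem for truncated variation [9]. A related decomposition into levels is used for concave transport costs in [4]. We include a full proof.

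Under (1), limit laws for this and other transport distances are well developed; see [8]. For Lipschitz functions with no bound on $\|f\|_\infty$, limit theorems beyond the Donsker condition are due to del Barrio, Giné and Matrán [3], whose centered limit theorem is the model for Theorem 1; see also [1]. That distance is the $L_1$ distance between distribution functions, so its mean can be computed point by point. The present one is the transport distance for the concave cost $|x-y|\wedge2$. For the concave costs $|x-y|^s$, $s<1/2$, Goldman and Trevisan [7] obtain first order asymptotics with a constant that is not identified. We know of no earlier evaluation of $\kappa$ or $\gamma$, and of no limit theorem for $D_n$ when (1) fails.

## 2. Proofs

The letter $C$ denotes absolute constants. For a càdlàg function $H$, an interval $I=(a,b]$ and a Lipschitz function $f$, put
$$\int_If\,dH=f(b)[H(b)-H(a)]-\int_a^bf'(t)[H(t)-H(a)]\,dt,$$
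and let $\|dH\|_I$ be the supremum of this integral over $BL_1$. Writing osc for oscillation, we have
$$\|dH\|_I\le(1+b-a)\operatorname{osc}(H;[a,b]). \tag{3}$$
The definitions extend to unbounded intervals whenever $\sum_j\operatorname{osc}(H;[j-1,j])<\infty$, and we use unbounded intervals only in that case. The subscript is omitted when $I=\mathbf R$.

Let $F$ and $F_n$ be the distribution functions of $P$ and $P_n$, and let $B$ be a standard Brownian motion. Put
$$\alpha_n=n^{1/2}(F_n-F),\qquad W=B\circ F,\qquad G=W-B(1)F.$$
If $H$ has independent centered increments with variance measure $\Lambda$, Doob's inequality gives
$$E\operatorname{osc}(H;[a,b])^2\le C\Lambda((a,b]). \tag{4}$$
With $\Lambda=P$, this also holds for $G$ and, by symmetrization, for $\alpha_n$. Thus $D_n=\|d\alpha_n\|$, and under (1) we can take $G_P(f)=\int f\,dG$.

**LEMMA 1.** *Let $I$ be divided at points $a_i$ into finitely or countably many intervals $I_i$ of length at least $1$. Then*
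$$0\le\sum_i\|dH\|_{I_i}-\|dH\|_I\le4\sum_i\operatorname{osc}(H;[a_i-1,a_i+1]).$$

**PROOF.** The first inequality is clear. For the second, by induction and a passage to the limit, it is enough to treat one division point $a$. Given $f_1,f_2\in BL_1$, let $\tilde f_i(x)$ be $f_i(x)$ truncated to $[-|x-a|,|x-a|]$. The function equal to $\tilde f_1$ left of $a$ and to $\tilde f_2$ right of $a$ belongs to $BL_1$.

Each $f_i-\tilde f_i$ is $2$-Lipschitz and vanishes outside $(a-1,a+1)$. Integration by parts against $H-H(a)$ bounds its integral over either side of $a$ by $2\operatorname{osc}(H;[a-1,a+1])$. □

**PROOF OF THEOREM 1.** For $r\ge1$, let $D^-_{n,r}$, $D_{n,r}$ and $D^+_{n,r}$ be the norms of $d\alpha_n$ on $(-\infty,-r]$, $(-r,r]$ and $(r,\infty)$. Put $\eta_r=P\{|x|\ge r-1\}$. By Lemma 1 and (4),
$$E\big(D_n-D_{n,r}-D^-_{n,r}-D^+_{n,r}\big)^2\le C\eta_r. \tag{5}$$
Replacing an observation $X$ by an independent copy $X'$ changes $D^+_{n,r}$ by at most $n^{-1/2}(1_{X>r}+1_{X'>r})$. The Efron–Stein inequality gives $\operatorname{Var}D^+_{n,r}\le2\eta_r$, and likewise for $D^-_{n,r}$. Hence
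$$\sup_n\operatorname{Var}(D_n-D_{n,r})\le C\eta_r. \tag{6}$$

Put $D_{\infty,r}=\|dG\|_{(-r,r]}$. By (3) and the classical Donsker theorem, $(D_{n,r},D_{n,s})$ converges in law to $(D_{\infty,r},D_{\infty,s})$. Moments converge too, by the Dvoretzky–Kiefer–Wolfowitz inequality. So (6) shows that $D_{\infty,r}-ED_{\infty,r}$ is Cauchy in $L_2$ as $r\to\infty$. Call its limit $\Xi_P$. A second use of (6) gives the asserted convergence. Under (1), $D_{\infty,r}\to\|G_P\|$ in $L_2$ by (3) and (4), which identifies $\Xi_P$.

Suppose that (1) fails, and put $M_r=\|dW\|_{(-r,r]}$ for integer $r$. We use the test functions of [6]. Let $f_j$ be the trapezoid equal to $1$ on $[j-1,j]$ and to $0$ outside $[j-2,j+1]$. Any sum $\sum\pm f_j$ over one residue class modulo $3$ lies in $BL_1$, so
$$3EM_r\ge(2/\pi)^{1/2}\sum_{-r<j\le r}P((j-1,j])^{1/2}\to\infty.$$

For $s\ge r+1$, let $V_s=\|dW\|_{(-s,-r]}+\|dW\|_{(r,s]}$ and $\zeta=B(1)-W(r)+W(-r)$. We have $|D_{\infty,s}-M_s|\le|B(1)|\le M_r+|\zeta|$. Lemma 1 and (4) now give
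$$D_{\infty,s}-ED_{\infty,s}\le2M_r-EM_r+(V_s-EV_s)+|\zeta|+C.$$
The pair $(V_s,\zeta)$ is independent of $M_r$. Both coordinates have variance at most $1$, the first by the Gaussian Poincaré inequality. Applying Chebyshev's inequality and letting $s\to\infty$, we get
$$\Pr\{\Xi_P\le C+6-EM_r\}\ge\tfrac12\Pr\{M_r\le1\}.$$
The right side is positive by (3), since Brownian motion has positive small ball probabilities. Thus $\Xi_P$ is unbounded below. □

We turn to the area formula. For $h>0$, let $\|dH\|^{(h)}$ be defined like $\|dH\|$, but with the constraints $\|f\|_\infty\le h/2$ and $\|f\|_L\le1$.

**PROPOSITION 1.** *Let $H\ge0$ be right continuous, compactly supported and piecewise affine with finitely many pieces. For $y>0$, let $Y_y$ be a continuous function with slope $1$ on $E_y=\{H>y\}$ and slope $-1$ elsewhere. Call a point $(t,y)$ with $0<y<H(t)$* shallow *if, after time $t$, $Y_y$ returns to $Y_y(t)$ before it reaches $Y_y(t)+h$. Then $\|dH\|^{(h)}$ is the area of the set of shallow points.*

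**PROOF.** Write $|\cdot|$ for Lebesgue measure. Let $m(y)$ be the infimum of $|E_y\triangle A|+hj$ over all $j\ge0$ and all unions $A$ of $j$ bounded intervals. We first show that
$$\|dH\|^{(h)}=\int_0^\infty m(y)\,dy. \tag{7}$$
For an admissible $f$, we have $\int f\,dH=-\int_0^\infty\int_{E_y}f'(t)\,dt\,dy$ and $|\int_{E_y}f'|\le m(y)$. This gives one inequality.

For the other, apply the Hahn–Banach theorem to the pairs $(2f/h,f')$, $f\in C_c^1$, in $C_0\oplus_\infty C_0$. It yields finite signed measures $\mu_0,\mu_1$ such that
$$\int f\,dH=\int f\,d\mu_0-\int f'\,d\mu_1,\qquad \frac h2|\mu_0|(\mathbf R)+|\mu_1|(\mathbf R)\le\|dH\|^{(h)}.$$
The distributional derivative of $\mu_1$ is $dH-\mu_0$. Hence $\mu_1=(H-g)\,dt$ for an integrable primitive $g$ of $\mu_0$.

By the coarea formula, for almost every $y>0$ the set $A_y=\{g>y\}$ is, up to a null set, a union of some finite number $j_y$ of bounded intervals, and $2\int_0^\infty j_y\,dy\le|\mu_0|(\mathbf R)$. Also $\int_0^\infty|E_y\triangle A_y|\,dy\le\int|H-g|$. This proves (7).

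Now fix $y$ and drop it from the notation. Since $|E\triangle A|=|E|-\int_AdY$,
$$|E|-m=V:=\sup\sum_i\big[Y(t_i)-Y(s_i)-h\big],$$
where the supremum is over finite, possibly empty, sequences $s_1<t_1<s_2<t_2<\cdots$. Let $U(z)$ be the number of upcrossings of $[z,z+h]$ by $Y$. We claim that $V=\int U(z)\,dz$.

The inequality $V\le\int U$ holds because $[s_i,t_i]$ contains an upcrossing whenever $Y(s_i)\le z\le Y(t_i)-h$. For the converse we use induction on the length of the sequence of turning values of $Y$,
$$+\infty=z_0>z_1<z_2>\cdots<z_{2l}>z_{2l+1}=-\infty.$$
If all gaps $|z_{i+1}-z_i|$ are at least $h$, every upcrossing takes place within one ascent. Then $\int U=\sum_i(z_{2i}-z_{2i-1}-h)\le V$.

Otherwise, delete a pair $z_i,z_{i+1}$ with the smallest gap. Both values lie between $z_{i-1}$ and $z_{i+2}$, so the sequence remains alternating, and $V$ does not increase. Label a term low if it is at most $z$, and high if it is at least $z+h$. The deleted pair cannot carry both labels, and any label it carries is shared by $z_{i-1}$ or $z_{i+2}$. So $U(z)$ is unchanged, and the claim follows.

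Finally, associate with each upcrossing of $[z,z+h]$ its last visit to $z$. For almost every $z$, these visits are exactly the times $t\in E$ with $Y(t)=z$ that are not shallow. As $Y'=1$ on $E$, the nonshallow part of $E$ has measure $\int U=V$. The shallow part therefore has measure $m$. □

Let $H$ be a centered Lévy process with finite variance. By subadditivity,
$$e(H)=\lim_{L\to\infty}L^{-1}E\|dH\|_{(0,L]}$$
exists. Applying Lemma 1 to many adjacent intervals of length $L\ge1$ gives
$$Le(H)\le E\|dH\|_{(0,L]}\le Le(H)+4E\operatorname{osc}(H;[0,2]). \tag{8}$$
Let $N,N'$ be independent Poisson processes of rate $1$, and put $\bar N(t)=N(t)-t$ and $S=N-N'$. Write $H_\lambda(t)=H(\lambda t)$.

**LEMMA 2.** *Let $H$ be $\bar N$ or $S$, and let $h=2\lambda>0$. For $x>0$, let $\beta(x)$ be the probability that*
$$Y^x(s)=\int_0^s\big(2\cdot1_{\{x+H(u)>0\}}-1\big)\,du$$
*returns to $0$ before reaching $h$. Then $e(H_\lambda)=\int_0^\infty\beta(x)\,dx$.*

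**PROOF.** The substitution $f\mapsto\lambda f(\cdot/\lambda)$ shows that $e(H_\lambda)=\lim L^{-1}E\|dH\|^{(h)}_{(0,L]}$. Put $M=L^{3/4}$ and $\tilde H=(M+H)^+1_{[0,L)}$. Then
$$\Big|\,\|d\tilde H\|^{(h)}-\|dH\|^{(h)}_{(0,L]}\Big|\le h(M+|H(L)|)+\int_0^L(M+H(t))^-dt.$$
The right side has mean $O(L^{3/4})$, because $E(M+H(t))^-\le M^{-3}EH(t)^4$. By Proposition 1,
$$L^{-1}E\|d\tilde H\|^{(h)}=\int_0^1\int_0^\infty\beta_L(vL,x)\,dx\,dv,$$
where $\beta_L(t,x)$ is the probability that $y=M+H(t)-x$ is positive and $(t,y)$ is shallow for $\tilde H$.

If $H$ has no jump during a period of length $2h$, then $Y^x$ is monotone during at least half of that period. Hence $Y^x$ leaves $(0,h)$ in finite time almost surely.

When $y>0$, the path $Y_y(t+\cdot)-Y_y(t)$ agrees up to time $L-t$ with the copy of $Y^x$ built from $H(t+\cdot)-H(t)$. Since $\Pr\{y>0\}\to1$, we get $\beta_L(vL,x)\to\beta(x)$ for $0<v<1$.

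For $t<L-h$ we have $\beta_L(t,x)\le\Pr\{\inf_{u\le h}H(u)\le-x\}$, which is integrable in $x$. The times $t\ge L-h$ contribute $O(L^{3/4})$ to the mean area. Dominated convergence finishes the proof. □

**PROPOSITION 2.** *For every $\lambda>0$, $e(\bar N_\lambda)=\kappa(\lambda)$.*

**PROOF.** Let $\tau_x$ be the first zero of $x+\bar N$. We use the ballot theorem and the associated hitting time formula [13]: for $j=0,1,\dots$,
$$\Pr\{\bar N\le0\text{ on }[0,t]\mid N(t)=j\}=(1-j/t)^+, \tag{9}$$
$$\Pr\{\tau_x=x+j\}=\frac{x}{x+j}\Pr\{N(x+j)=j\}. \tag{10}$$
The first local maximum of $Y^x$ has height $\tau_x$. By (10) and a telescoping sum, the measure $\int_0^\infty\Pr\{\tau_x\in\cdot\}\,dx$ has density
$$\sum_{j\le t}\Big(1-\frac jt\Big)e^{-t}\frac{t^j}{j!}=q(t). \tag{11}$$

At each local maximum of $Y^x$, the process $x+\bar N$ is at $0$ and starts afresh. Let $\xi$ and $\xi'$ be the lengths of the next descent and the next ascent. By (9) and (11), $\Pr\{\xi>t\}=q(t)$, so $\xi$ has density $-q'=\rho$.

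Given $\xi=a$, the descent ends with a jump to the level $\lfloor a\rfloor+1-a$. By (10), $\xi'$ then takes the value $j-a$ with probability $\rho(j-a)$, for each integer $j>a$.

Starting from a maximum at height $z$, the path stays positive during the descent if $a<z$, and its next maximum is at $w=z+j-2a$. In terms of $w$, the conditions $0<a<z$ and $a<j$ read $|z-w|<j<z+w$, and $|da/dw|=1/2$. So the successive maxima, killed when the path leaves $(0,h)$, form a Markov chain with transition density $T(z,w)$.

This kernel is symmetric and its row integrals are at most $1-q(h)$. Hence $\|T\|<1$. From a maximum at $z$, the next descent reaches $0$ with probability $q(z)$. Summing over the number of maxima and using (11), we obtain
$$\int_0^\infty\beta(x)\,dx=\sum_{i\ge0}\langle q,T^iq\rangle_{L_2(0,h)}=\kappa(\lambda).$$
Lemma 2 completes the proof. □

The Komlós–Major–Tusnády theorem for Lévy processes ([5], Section 7.5) gives, for $H=\bar N$ or $S$ and $\sigma^2=EH(1)^2$, a coupling with
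$$E\sup_{t\le\lambda}|H(t)-\sigma B(t)|\le C\log(2+\lambda).$$
Use independent copies of this coupling on successive intervals. Then (3) and Brownian scaling yield
$$|e(H_\lambda)-\sigma\lambda^{1/2}e(B)|\le C\log(2+\lambda). \tag{12}$$
We may therefore compute $e(B)$ from $S$, for which ascents and descents are independent.

**PROPOSITION 3.** *$e(B)=\gamma$.*

**PROOF.** Let $k$ be the density of the first passage time of $S$ to $-1$, and let $u(t)=\Pr\{S(t)=0\}$. Conditioning on the first jump shows that their Laplace transforms satisfy $(s+2)\hat k=1+\hat k^2$ and $(s+2)\hat u=1+2\hat k\hat u$. Consequently
$$\frac{\hat k}{1-\hat k}=\frac{1-\hat k}{s}=(1+\hat k)\hat u. \tag{13}$$

Put $h=2\lambda$. On $L_2(0,h)$ define $Kg(z)=\int_0^zk(z-w)g(w)\,dw$, and define $Q$ and $J$ in the same way with $u$ and $1$ in place of $k$. These operators commute. By (13),
$$\sum_{j\ge1}k^{*j}=1-K1\ \text{ on }(0,h),\qquad Q(\mathrm{Id}+K)=J(\mathrm{Id}-K). \tag{14}$$

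For $j-1<x<j$, the first ascent of $Y^x$ has density $k^{*j}$. All later descents and ascents are independent with density $k$. Start such a zigzag at $z\in(0,h)$. Let $\psi(z)$ be the probability that it leaves through $0$ if it begins with a descent, and $\varphi(z)$ the same probability if it begins with an ascent. Then
$$\varphi=K^*\psi,\qquad 1-\psi=K(1-\varphi).$$
Lemma 2 and (14) give
$$e(S_\lambda)=\langle1-K1,\psi\rangle=\int_0^h(\psi-\varphi).$$

Both $\psi$ and $\varphi$ are nonincreasing, as one sees by translating the zigzag. So there is a probability measure $\nu$ on $[0,h]$ with $\nu((w,h])=(\psi(w)+\varphi(w))/2$ for almost every $w\in(0,h)$. Equivalently,
$$2\nu((w,h])=(\mathrm{Id}+K^*)\psi(w),\qquad 2\nu([0,w])=(\mathrm{Id}+K)(1-\varphi)(w).$$
Dynkin's formula gives $E|S(t)|=2\int_0^tu$. By Fubini's theorem and (14), for every $z\in[0,h]$,
$$\begin{aligned}\int E\big|S(|z-w|)\big|\,\nu(dw)&=Q(\mathrm{Id}+K)(1-\varphi)(z)+Q^*(\mathrm{Id}+K^*)\psi(z)\\&=\int_0^z(\psi-\varphi)+\int_z^h(\psi-\varphi)=e(S_\lambda).\end{aligned}$$

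Map $[0,h]$ affinely onto $[-1,1]$, and let $\nu_\lambda$ be the image of $\nu$. As $\lambda\to\infty$, $(2\lambda)^{-1/2}E|S(\lambda t)|\to(2t/\pi)^{1/2}$. The convergence is uniform on $[0,2]$ by monotonicity. With (12), we obtain
$$e(B)=(2/\pi)^{1/2}\int|x-y|^{1/2}\,\nu_\lambda(dx)+o(1), \tag{15}$$
uniformly in $y\in[-1,1]$.

The unknown measure $\nu_\lambda$ is removed by a classical identity (see [11]):
$$\int_{-1}^1|x-y|^{1/2}(1-y^2)^{-3/4}dy=\pi\sqrt2,\qquad|x|\le1.$$
To verify it, differentiate in $x$ and substitute $y=(x+v)/(1+xv)$. The integrand becomes odd in $v$, so the derivative vanishes. At $x=0$ the integral is $\Gamma(3/4)\Gamma(1/4)=\pi\sqrt2$.

Integrate (15) against $(1-y^2)^{-3/4}dy$, whose total mass is $\sqrt\pi\,\Gamma(1/4)/\Gamma(3/4)$. In the limit,
$$e(B)\,\frac{\sqrt\pi\,\Gamma(1/4)}{\Gamma(3/4)}=2\sqrt\pi,$$
which is the assertion. □

**PROOF OF THEOREM 2.** (a) Increasing the intensity of a compensated Poisson measure adds an independent centered measure. By Jensen's inequality, this cannot decrease its expected norm. So $\kappa$ is nondecreasing by Proposition 2. For $\lambda\le1/4$ we have $T=0$ and $q(t)=e^{-t}$ on $(0,2\lambda)$, which gives the stated value. The asymptotic formula follows from (12) and Propositions 2 and 3. In particular,
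$$C^{-1}(\lambda\wedge\lambda^{1/2})\le\kappa(\lambda)\le C(\lambda\wedge\lambda^{1/2}). \tag{16}$$

For (b) and (c), take $r\ge r_0+1$. We treat the right tail, the left being handled in the same way. Let $\Pi_n$ be a Poisson measure with intensity $nP$, and put $\Phi_n(I)=E\|\Pi_n-nP\|_I$. Constructing $\Pi_n$ from the first $N(n)$ observations, with $N$ independent of the sample, gives
$$\big|ED^+_{n,r}-n^{-1/2}\Phi_n((r,\infty))\big|\le n^{-1/2}E|N(n)-n|\,\eta_r\le\eta_r. \tag{17}$$

Choose $r=x_0<x_1<\cdots$ so that the lengths $l_i=x_{i+1}-x_i$ satisfy $l_0\ge1$ and $0\le l_{i+1}-l_i\le2$. Write $\kappa_i=\kappa(np(x_i))$.

On an interval carrying intensity $m$, the mean oscillation of a compensated Poisson process is at most $C(m\wedge m^{1/2})$, by (4) and the total variation bound. Thus monotonicity in the intensity, (8) and (16) give
$$l_i\kappa_{i+1}\le\Phi_n((x_i,x_{i+1}])\le l_i\kappa_i+C\kappa_i.$$
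The integral of $\kappa(np)$ over the same interval lies between $l_i\kappa_{i+1}$ and $l_i\kappa_i$. In Lemma 1, the mean error at $x_{i+1}$ is at most $C\kappa_i$. Summation by parts now gives
$$\begin{aligned}\Big|\Phi_n((r,\infty))-\int_r^\infty\kappa(np)\Big|&\le\sum_il_i(\kappa_i-\kappa_{i+1})+C\sum_i\kappa_i\\&\le l_0\kappa_0+C\sum_i\kappa_i.\end{aligned} \tag{18}$$
For fixed $r$, the proof of Theorem 1, part (a) and dominated convergence show that
$$ED_{n,r}-n^{-1/2}\int_{r_0<|x|\le r}\kappa(np)\ \longrightarrow\ ED_{\infty,r}-\gamma\int_{r_0<|x|\le r}p^{1/2}. \tag{19}$$

(b) For monotone tails, failure of (1) means that $\int_{|x|>r_0}p^{1/2}=\infty$. Hence $b_n\to\infty$ by (a) and Fatou's lemma. Fix $r$ and take all $l_i$ equal to $l$. Then $\kappa_0=O(n^{1/2})$ and $\sum_{i\ge1}\kappa_i\le l^{-1}\int_r^\infty\kappa(np)$. By (5) and (17)–(19),
$$|ED_n-b_n|\le Cb_n/l+O(1).$$
Since $l$ is arbitrary, $ED_n/b_n\to1$. The Efron–Stein inequality gives $\operatorname{Var}D_n\le2$, and (b) follows.

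(c) Take $r=j^2$ and $x_i=(j+i)^2$ with $j$ large. By (16), the bound in (18), divided by $n^{1/2}$, is at most
$$C(rp(r))^{1/2}+C\int_{(j-1)^2}^\infty(p(x)/x)^{1/2}dx.$$
This does not depend on $n$. It tends to $0$ as $j\to\infty$, the first term because $p$ is monotone and integrable. By (5) and (17), the sequence $ED_n-b_n$ is therefore a uniform limit of the convergent sequences in (19). It converges, and Theorem 1 applies. □

**PROOF OF THE COROLLARY.** A tail density $cx^{-\alpha}$ contributes to $b_n$ the amount
$$n^{-1/2}\int_{r_0}^\infty\kappa(ncx^{-\alpha})\,dx=n^{1/\alpha-1/2}\,\frac{c^{1/\alpha}}\alpha\int_0^{cnr_0^{-\alpha}}\kappa(\lambda)\lambda^{-1-1/\alpha}d\lambda.$$
For $\alpha=2$, Theorem 2(a) shows that this equals $\frac12\gamma c^{1/2}\log n$ plus a convergent sequence. For $1<\alpha<2$, replacing $r_0$ by $0$ changes it by a sequence converging to $\gamma c^{1/2}\int_0^{r_0}x^{-\alpha/2}dx$.

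The Cauchy density lies between $\pi^{-1}(|x|+1)^{-2}$ and $\pi^{-1}x^{-2}$. Hence
$$0\le n^{-1/2}\int_r^\infty\Big[\kappa\Big(\frac n{\pi x^2}\Big)-\kappa(np(x))\Big]dx\le n^{-1/2}\kappa\Big(\frac n{\pi r^2}\Big)\le\frac Cr.$$
The corresponding expression over $(r_0,r]$ converges as $n\to\infty$. So, up to a convergent sequence, there are two tails with $\alpha=2$ and $c=1/\pi$.

In all cases Theorem 2(c) applies. The limits are unbounded below by Theorem 1, and therefore nondegenerate. □

**REMARK 1.** The tail asymptotics of $F$ alone do not determine the constant. Round a Cauchy variable to the nearest even integer, and let $p_j=P\{2j\}$. Then $D_n=n^{1/2}\sum_j|P_n\{2j\}-p_j|$. The $j$th term has mean at most $p_j^{1/2}\wedge2n^{1/2}p_j$, and this mean is asymptotic to $(2p_j/\pi)^{1/2}$ for $1\ll|j|\ll n^{1/2}$. Thus $ED_n\sim\pi^{-1}\log n$, whereas before rounding $ED_n\sim\gamma\pi^{-1/2}\log n$.

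**REMARK 2.** A natural test function for Poisson points of intensity $\lambda$ is $1-(d(x)\wedge2)$, where $d(x)$ is the distance to the nearest point. Its mean gain per unit length is $\lambda\int_0^2e^{-2\lambda t}dt=(1-e^{-4\lambda})/2$. By Proposition 2, this is optimal for $\lambda\le1/4$. It is not optimal for $\lambda>1/4$, since $q(t)\ge e^{-t}$ and then $\langle q,Tq\rangle>0$.

**PROOF OF THEOREM 3.** Replacing $G$ by $W$ changes the supremum by at most $\varepsilon|B(1)|$. After this replacement and a rescaling, the quantity to be studied is
$$Z_\varepsilon=\varepsilon\|dW^\varepsilon\|,\qquad W^\varepsilon(t)=\varepsilon^{-1/2}W(\varepsilon t).$$
Fix $l\ge1$. Apply Lemma 1 with division points $v+l\mathbf Z$, and average over $v\in[0,l)$. By (4),
$$0\le\frac1l\int E\|dW^\varepsilon\|_{(x/\varepsilon,\,x/\varepsilon+l]}\,dx-EZ_\varepsilon\le\frac Cl\int\Big(\frac{P([x-\varepsilon,x+\varepsilon])}{\varepsilon}\Big)^{1/2}dx. \tag{20}$$

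For almost every $x$, $(F(x+\varepsilon t)-F(x))/\varepsilon\to p(x)t$ uniformly for bounded $t$. By (3) and the continuity of $B$, the two integrands in (20) converge almost everywhere to $p(x)^{1/2}E\|dB\|_{(0,l]}$ and $(2p(x))^{1/2}$.

Both integrands are bounded by a constant, depending on $l$, times
$$g_\varepsilon(x)=\big(P([x-l\varepsilon,x+l\varepsilon])/\varepsilon\big)^{1/2}.$$
When $l\varepsilon\le1$, Fubini's theorem gives $\int_{j-1}^jg_\varepsilon^2\le2lP([j-2,j+1])$. So the integrands are uniformly integrable on each unit interval. By (1), their integrals over these intervals are dominated by a summable sequence. We may therefore let $\varepsilon\to0$ under both integrals in (20).

Now let $l\to\infty$. Proposition 3 gives $EZ_\varepsilon\to\gamma\int p^{1/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z_\varepsilon\le\varepsilon$, so $Z_\varepsilon$ converges almost surely to the same limit along $\varepsilon=j^{-2}$. Since $\varepsilon^{1/2}Z_\varepsilon$ is monotone in $\varepsilon$, the convergence holds as $\varepsilon\downarrow0$. □
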